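# Always-Valid Prices: The Regret of Never Overcharging in High-Dimensional Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-uniform guarantees in high-dimensional dynamic pricing concern the estimated demand parameter, and they leave the seller free to overcharge. We ask what it costs to guarantee the prices themselves: with probability $1-\alpha$, no customer is ever quoted more than a fully informed seller would ask. Suppose that at most $s$ of $d$ features matter, and put $L=\log(T/\alpha)$ and $\Lambda=\log(\log T/\alpha)$. For $d\ge s^3$ and horizons $T$ beyond a polynomial in $s\log(d/\alpha)$, the minimax regret is of order
$$\min\{s,L\}\,(s\log d+\Lambda)\,\log T,$$
and a shaded Lasso policy attains it. The lower bound for the $\log d$ term holds even in a market where no feature matters. Once $s\ge\sqrt{d\Lambda}$, the factor $\log d$ disappears from the minimax rate. Without a known sparsity bound, and for $T\le d$, the regret is polynomial in $T$. The main tool is a change of measure that makes the next customer unusually likely to be overcharged without altering the law of anything the seller sees.

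## 1 Introduction

An online seller who learns demand from sales makes two kinds of mistakes. A price below the revenue-maximizing price costs the seller something but benefits the customer. A price above it lowers both the seller's expected revenue and the customer's surplus. A platform that runs pricing experiments under continuous scrutiny may therefore wish to promise that the second kind of mistake will never occur.

Wang, Wang, Sun and Cheng (2020) brought continuous monitoring to sparse contextual pricing. They ask for a policy that learns a sparse model, remains statistically valid whenever it is stopped, and has logarithmic regret. Although they speak of valid pricing decisions, their formal guarantee is an envelope for $\|\hat\theta_t-\theta\|_2$. Their policy posts the plug-in price, which can fall on either side of the optimal price. This leaves a basic question: *how much revenue is lost if every posted price must itself be valid?*

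One might expect the usual cost of time-uniformity, an iterated logarithm. The actual cost can be much larger. Each customer probes the estimation error in a new direction, and the seller must be right in all of these directions.

### 1.1 Our contributions

Throughout, $L=\log(T/\alpha)$ and $\Lambda=\log((\log T)/\alpha)$. We determine the following minimax regrets up to constants. The first two rows assume $T\ge C(s\log(d/\alpha))^3$.

| Regime | Minimax regret of never overcharging |
|---|---|
| $d\ge s^3$ | $\min\{s,L\}(s\log d+\Lambda)\log T$ |
| $d\le s^2/\Lambda$, or $s=d$ | $\min\{s,L\}(s+\Lambda)\log T$ |
| no sparsity bound, $C\log d\le T\le d$ | $\min\{T,\ L\sqrt{T\log d}\}$ |

These results have three consequences.

1. **Valid prices rule out logarithmic regret.** For fixed $\alpha$ and $\log T\le s\le d^{1/3}$, the rate is $s\log d\,\log^2T$. For fixed $(s,d,\alpha)$ and $T\to\infty$, it is $s\log T\log\log T$.

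2. **The seller pays for features that are absent.** The $\log d$ term is incurred at every parameter that uses at most half of the sparsity and norm budgets, including $\theta=0$. It is the cost of being unable to rule out weak features. This is why it vanishes near the detection threshold $s=\sqrt d$.

3. **Sparsity cannot be learned for free.** Ordinary Lasso pricing needs no bound on $s$. A valid policy without such a bound loses order $\sqrt T$ in high dimension, even at $\theta=0$.

For $s^2/\Lambda<d<s^3$, our long-horizon bounds differ by at most a factor of order $\log(es)$. We do not close this gap, and we do not optimize constants.

### 1.2 Related literature

**Contextual pricing with known noise.** Javanmard and Nazerzadeh (2019) obtain regret $O(s\log d\log T)$ without knowing $s$, and give a lower bound of order $s(\log d+\log T)$. Xu and Wang (2021) obtain $O(d\log T)$ without sparsity. Neither work restricts the sign of the pricing error.

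**One-sided learning.** The closest pricing result is by Jia, Li and Ravi (2022). They require prices to decrease over time and find regret $\Theta(\log^2T)$ for the simplest parametric demand families. Their model has no contexts, whereas our factor $\min\{s,L\}$ comes from the contexts and is present at a fixed confidence level. Subtracting a confidence margin is also standard in safe bandits (Amani, Alizadeh and Thrampoulidis, 2019). Our concern is the smallest possible margin.

**Confidence statements in sparse regression.** Cai and Guo (2017) show that an interval for one fixed dense linear functional needs length of order $s\sqrt{\log d/n}$ and cannot adapt to sparsity. Using that margin for every customer costs $s^2\log d\log T$, which is suboptimal for a stream of random customers when $s\gg L$. Nickl and van de Geer (2013) study confidence balls and estimate risk by sample splitting, an idea we use in Section 4.3. Our Lemma 6 uses the second-moment method of sparse detection (Baraud, 2002; Ingster, Tsybakov and Verzelen, 2010).

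**Time-uniform inference.** Confidence sequences for generalized linear models are constructed by Lee, Yun and Jun (2024) and Clerico et al. (2025). Farrell (1964) and Duchi and Haque (2024) prove that an iterated logarithm is unavoidable for a scalar parameter. The latter bound applies to a deterministic radius at infinitely many times. We borrow its multiscale prior. A regret bound, however, must handle data-dependent margins at a positive fraction of all scales, and it must capture the dependence on $s$.

## 2 The pricing problem

This section describes the market, following Wang et al. (2020), and records the properties of the optimal price.

### 2.1 Market value model

In round $t$ the seller sees a context $x_t\in[-1,1]^d$, where $d\ge2$, and posts a price $p_t\in[0,\bar p]$. The customer's value is
$$v_t=\langle\theta,x_t\rangle+\eta_t,$$
and the seller observes only $y_t=\mathbf 1\{p_t\le v_t\}$. The parameter belongs to
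$$\Omega_s=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_1\le W\},\qquad 1\le s\le d.$$
Let $\mathcal F_{t-1}$ be generated by the seller's random seed and the records of the first $t-1$ rounds. Fix $B\ge4$.

**Assumption 1 (Noise).** Given $\mathcal F_{t-1}$ and $x_t$, the noise has a distribution function $F_t$ known to the seller. On $[-W,\bar p+W]$ it has a twice continuously differentiable density $f_t$, and
$$\max\{f_t,|f_t'|,|f_t''|\}\le B,$$
$$\min\{f_t,\ F_t,\ 1-F_t,\ -(\log F_t)'',\ -(\log(1-F_t))''\}\ge 1/B.$$
The hazard rate $\kappa_t=f_t/(1-F_t)$ satisfies $\bar p\,\kappa_t(\bar p-W)>1$.

Gaussian and logistic noise qualify for suitable $\bar p$ and $B$. The law $F_t$ may depend on the history.

**Assumption 2 (Contexts).** For every unit vector $u$,
$$\mathbb E[\langle u,x_t\rangle^2\mid\mathcal F_{t-1}]\ge 1/B,\qquad \mathbb E[\exp(\langle u,x_t\rangle^2/B)\mid\mathcal F_{t-1}]\le2.$$

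A market is *stationary* if the contexts and the noises form two independent i.i.d. sequences. A *reference market* is a stationary market with $x_t$ uniform on $\{\pm1\}^d$ and any noise law satisfying Assumption 1. It satisfies Assumption 2. Our lower bounds hold in every reference market.

Positive constants $c,C$, with or without subscripts, depend only on $(B,W,\bar p)$.

### 2.2 Pricing function

The expected revenue of price $p$ at index $\mu$ is $\mathrm{rev}_t(p;\mu)=p(1-F_t(p-\mu))$.

**Lemma 1.** *For $|\mu|\le W$, the revenue has a unique maximizer $g_t(\mu)$ in $[0,\bar p]$. Moreover $c\le g_t'\le1$, and for all $p\in[0,\bar p]$,*
$$c\,(p-g_t(\mu))^2\le \mathrm{rev}_t(g_t(\mu);\mu)-\mathrm{rev}_t(p;\mu)\le C\,(p-g_t(\mu))^2 .$$

The *oracle price* is $p_t^*=g_t(\langle\theta,x_t\rangle)$. In stationary markets we write $F$ and $g$. All proofs are in the appendices.

## 3 Evaluating a pricing policy

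We judge a policy first by the validity of its prices and then by its revenue.

**Definition 1 (Always-valid prices).** Let $0<\alpha\le1/4$. A policy is *$\alpha$-valid on $\Omega_s$* if
$$\mathbb P_\theta(\exists t\ge1:\ p_t>p_t^*)\le\alpha\qquad\text{for all }\theta\in\Omega_s .$$

The probability is over contexts, noise and the seller's seed. Outside an event of probability $\alpha$, every customer who would accept the oracle price also accepts the posted price and pays no more. This remains true under any rule for ending the experiment.

**Definition 2 (Regret).** The regret at $\theta$ is
$$\mathrm{Reg}_\theta(T)=\mathbb E_\theta\sum_{t=1}^T\big[\mathrm{rev}_t(p_t^*;\langle\theta,x_t\rangle)-\mathrm{rev}_t(p_t;\langle\theta,x_t\rangle)\big].$$
For a given reference market, $R^*(T)$ is the infimum of $\sup_{\theta\in\Omega_s}\mathrm{Reg}_\theta(T)$ over policies that are $\alpha$-valid on $\Omega_s$.

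## 4 The `SHADE` algorithm

This section presents one pricing rule and two learning modules for it. None of them uses the horizon.

### 4.1 Pricing rule

**Algorithm 1 (`SHADE`).** Post $g_t(-W)$ in the first four rounds. For $n=2^i$, $i=2,3,\dots$, put $u_n=\log(4i^2/\alpha)$ and do the following.

1. **Learn.** From the first $n$ rounds, obtain an estimate $\vartheta_n\in\Omega_s$ and a radius $r_n$.
2. **Set the margin.** Put $w_n=r_n\sqrt{\min\{2s,\ B\log(4n^2/\alpha)\}}$.
3. **Price.** For $n<t\le2n$, post $p_t=g_t\big(\max\{\langle\vartheta_n,x_t\rangle-w_n,\,-W\}\big)$.

The first term in the minimum protects every possible context. The second protects the $n$ contexts that actually arrive.

Below, $H_s$ keeps the $s$ coordinates of largest magnitude and sets the others to zero. Since $H_sz$ is a best $s$-sparse approximation of $z$,
$$\|H_sz-\theta\|_2\le2\|z-\theta\|_2\qquad(\theta\in\Omega_s).\tag{1}$$

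### 4.2 Lasso module

Let $q_t(\vartheta)=1-F_t(p_t-\langle\vartheta,x_t\rangle)$ be the predicted sale probability, and let
$$\mathcal L_n(\vartheta)=-\frac1n\sum_{t\le n}\big[y_t\log q_t(\vartheta)+(1-y_t)\log(1-q_t(\vartheta))\big].$$
With $\lambda_n=C_1\sqrt{\log d/n}$, set
$$\hat\theta_n\in\arg\min_{\|\vartheta\|_1\le W}\{\mathcal L_n(\vartheta)+\lambda_n\|\vartheta\|_1\},\qquad \vartheta_n=H_s\hat\theta_n,$$
$$r_n^2=C_2\left(\min\Big\{\frac{s\log d}{n},\sqrt{\frac{\log d}{n}}\Big\}+\frac{u_n}{n}\right).$$
This requires one convex program per doubling of time.

**Remark 1 (Comparison with online regularization).** Wang et al. (2020) put the confidence budget into the penalty. We put it only into the margin, following the observation of Bellec, Lecué and Tsybakov (2018) that the Lasso penalty need not depend on the confidence level. We do not use the envelope in Theorem 1 of Wang et al. With restricted eigenvalues bounded below it decays as $t^{-1/2}$, which no estimator achieves on an unbounded horizon (Duchi and Haque, 2024, Proposition 11).

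### 4.3 Certified module

The second module, for stationary markets, measures its own error. We make no claim about its running time.

For each $j\ge1$, take a smallest $2^{-j}$-net of $\Omega_s$ in $\ell_1$ norm, with points in $\Omega_s$. Let $\pi_1$ be the mixture, with weights $2^{-j}$, of the uniform laws on these nets. Define
$$\pi_t(d\vartheta)\propto\exp\Big(-\sum_{i<t}(y_i-q_i(\vartheta))^2\Big)\pi_1(d\vartheta),$$
and let $\bar\theta_t$ be the mean of $\pi_t$. Obtain $\vartheta_n$ by applying $H_s$ to the average of $\bar\theta_t$ over $n/4<t\le n/2$.

Let $e'$ and $e''$ be the averages of $(y_t-q_t(\vartheta_n))x_t$ over the two halves of $(n/2,n]$. Set
$$r_n^2=C_3\left(\max\{\langle e',e''\rangle,0\}+\frac{\sqrt{du_n}+u_n}{n}\right).$$

## 5 Validity and regret analysis

Section 5.1 gives the guarantees of `SHADE`, Section 5.2 the lower bounds, and Section 5.3 the case of unknown sparsity.

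### 5.1 Guarantees of `SHADE`

**Theorem 1 (Upper bounds).** *Under Assumptions 1 and 2, the constants $C_1,C_2,C_3$ can be chosen so that the following hold for all $\theta\in\Omega_s$ and $T\ge3$.*

*(a) With the Lasso module, `SHADE` is $\alpha$-valid and*
$$\mathrm{Reg}_\theta(T)\le C\min\{s,L\}\Big(\min\big\{s\log d\log T,\ \sqrt{T\log d}\big\}+\Lambda\log T\Big).$$
*With probability at least $1-\alpha$, the sum inside the expectation in Definition 2 obeys this bound for all $T\ge3$ simultaneously.*

*(b) In a stationary market, `SHADE` with the certified module is $\alpha$-valid and*
$$\mathrm{Reg}_\theta(T)\le C\min\{s,L\}\Big(s\log(dT)+(\sqrt{d\Lambda}+\Lambda)\log T\Big).$$

### 5.2 The cost of validity

**Theorem 2 (Lower bounds).** *Consider a reference market, a policy that is $\alpha$-valid on $\Omega_s$, and $T\ge C(s\log(d/\alpha))^3$.*

*(a) For all $s\le d$,*
$$\sup_{\theta\in\Omega_s}\mathrm{Reg}_\theta(T)\ge c\min\{s,L\}\Big(s\log\big(e+d/s^2\big)+\Lambda\Big)\log T .$$

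*(b) If $d\ge C_0s^2$, then at every $\theta^\circ$ with $\|\theta^\circ\|_0\le s/2$ and $\|\theta^\circ\|_1\le W/2$,*
$$\mathrm{Reg}_{\theta^\circ}(T)\ge c\min\{s,L\}\,s\log(d/s^2)\log T .$$

The policy may be randomized, may update in every round, and may know $T$. Validity is needed only through round $T$.

**Corollary 1 (Minimax rates).** *For $T\ge C(s\log(d/\alpha))^3$,*
$$R^*(T)\asymp\begin{cases}\min\{s,L\}(s\log d+\Lambda)\log T,& d\ge s^3,\\ \min\{s,L\}(s+\Lambda)\log T,& d\Lambda\le(s+\Lambda)^2.\end{cases}$$

In the first case $\log(e+d/s^2)\ge\frac13\log d$, so Theorem 1(a) matches Theorem 2(a). The exponent 3 could be any fixed number above 2. In the second case $\log d\le C\log T$, so Theorem 1(b) matches. This case includes $s=d$ and $d\le s^2/\Lambda$.

The main difficulty in Theorem 2 is the factor $\min\{s,L\}$. To force a large margin, we would like to tilt the next context against the unknown part of $\theta$. The seller could notice such a tilt by comparing the context with the current estimate. We therefore tilt along successive *posterior residuals* of $\theta$. These have conditional mean zero, so the seller's view is exactly unchanged. A single tilted customer is a rare event, but a long episode is likely to contain one. Lemma 5 makes this precise.

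**Remark 2 (Monitoring without shading).** The lower bounds allow the seller to observe every value that falls in $[0,\bar p]$. They therefore also apply to any announced sequence of simultaneous lower confidence bounds for the oracle prices, whatever prices are posted. Regret is then replaced by the expected sum of squared gaps.

### 5.3 Unknown sparsity

A seller with no sparsity bound must be valid on $\Omega_d$, the whole $\ell_1$ ball.

**Theorem 3 (No adaptation).** *In a reference market, the following hold.*

*(a) If $C\log d\le T\le d$ and $s\ge\sqrt{T/\log d}$, then*
$$R^*(T)\asymp\min\{T,\ L\sqrt{T\log d}\}.$$

*(b) If $C\log^2d\le T\le\sqrt d$, then every policy that is $\alpha$-valid on $\Omega_d$ has $\mathrm{Reg}_{\theta^\circ}(T)\ge c\sqrt T$ at every $\theta^\circ$ with $\|\theta^\circ\|_0\le d/2$ and $\|\theta^\circ\|_1\le W/2$.*

At a one-sparse parameter, the policy of Javanmard and Nazerzadeh (2019) has regret $O(\log d\log T)$ without being told the sparsity. When $d=T^2$, valid prices thus raise the regret from $O(\log^2T)$ to $\Omega(\sqrt T)$.

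## Appendix A. Proofs of the upper bounds

We use two standard inequalities for the average $\bar D$ of $n$ martingale differences (Wainwright, 2019, Chapter 2). If their conditional sub-Gaussian norms are bounded by a constant, then $\mathbb P(|\bar D|>C\sqrt{z/n})\le2e^{-z}$. If their conditional sub-exponential norms are bounded by a constant, then $\mathbb P(|\bar D|>\delta)\le2e^{-cn\delta^2}$ for $0<\delta\le1$.

### A.1 Proof of Lemma 1

Drop the index $t$ and put $\psi(p)=p\kappa(p-\mu)$. Then
$$\partial_p\mathrm{rev}(p;\mu)=(1-F(p-\mu))(1-\psi(p)).$$
By Assumption 1, both $\kappa$ and $\kappa'$ lie in $[1/B,C]$. Hence $\psi'\in[1/B,C]$, $\psi(0)=0$ and $\psi(\bar p)>1$. So $\psi=1$ has a unique root $g(\mu)$. The derivative of the revenue has the sign of $g(\mu)-p$ and magnitude of order $|p-g(\mu)|$. Integration gives the quadratic bounds.

Finally, $g=1/\kappa(g-\mu)\ge c$, and implicit differentiation gives $g'=g\kappa'/(\kappa+g\kappa')\in[c,1]$. ∎

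### A.2 From radii to prices

Write $\Delta_n=\vartheta_n-\theta$.

**Lemma 2.** *Suppose $\mathbb P_\theta(\|\Delta_n\|_2>r_n)\le e^{-u_n}$ for all dyadic $n\ge4$ and all $\theta\in\Omega_s$. Then, with probability at least $1-\alpha$, we have $0\le p_t^*-p_t\le2w_n$ for all such $n$ and all $t\in(n,2n]$. The policy is $\alpha$-valid, and*
$$\mathrm{Reg}_\theta(T)\le C+C\min\{s,L\}\sum_{n=2^i,\ 4\le n<T}n\,\mathbb E\big[r_n^2+\|\Delta_n\|_2^2\big].$$

*Proof.* Since $\Delta_n$ is $2s$-sparse, $|\langle\Delta_n,x_t\rangle|\le\sqrt{2s}\,\|\Delta_n\|_2$. By Assumption 2, for $t>n$,
$$\mathbb P\Big(|\langle\Delta_n,x_t\rangle|>\|\Delta_n\|_2\sqrt{B\log(4n^2/\alpha)}\Big)\le\frac{\alpha}{2n^2}.$$
Over all episodes and rounds, these probabilities sum to at most $\alpha/4$. Also $\sum_ne^{-u_n}\le\alpha/4$. Outside these events, $|\langle\Delta_n,x_t\rangle|\le w_n$ throughout. The argument of $g_t$ then lies between $\langle\theta,x_t\rangle-2w_n$ and $\langle\theta,x_t\rangle$, which gives the first claim. The first four prices are always valid.

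On every outcome, Lemma 1 bounds the loss in round $t$ by $C(w_n^2+\langle\Delta_n,x_t\rangle^2)$. Take expectations and use Assumption 2. ∎

### A.3 The Lasso radius

**Lemma 3.** *For the Lasso module and every $u\ge1$, with probability at least $1-e^{-u}$,*
$$\|\Delta_n\|_2^2\le C_2\Big(\min\big\{s\log d/n,\ \sqrt{\log d/n}\big\}+u/n\Big).$$

*Proof.* Since $\|\Delta_n\|_2\le2W$, we may assume $n\ge C(\log d+u)$ for a large $C$. Write $\lambda=\lambda_n$.

*Score.* The vector $G=\nabla\mathcal L_n(\theta)$ is an average of terms $\zeta_tx_t$ with $|\zeta_t|\le B^2$ and $\mathbb E[\zeta_t\mid\mathcal F_{t-1},x_t]=0$. For each coordinate set $J$, apply the sub-Gaussian inequality to a $1/2$-net of the unit sphere of $\mathbb R^J$, of size at most $5^{|J|}$, with $z=u+2+|J|\log(10d)$. With probability at least $1-e^{-u}/2$,
$$\|G_J\|_2^2\le C_4(|J|\log d+u)/n\qquad\text{for all }J.$$
Take $J=\{j:|G_j|>\lambda/2\}$ and $C_1^2\ge8C_4$. Then $C_4|J|\log d/n\le\|G_J\|_2^2/2$, so $\|G_J\|_2\le\beta:=\sqrt{2C_4u/n}$. Therefore
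$$|\langle G,z\rangle|\le\tfrac\lambda2\|z\|_1+\beta\|z\|_2\qquad\text{for all }z\in\mathbb R^d.\tag{2}$$

*Curvature.* This step is the usual passage from sparse vectors to all vectors, as in Loh and Wainwright (2012). Let
$$\hat\Sigma=\frac1n\sum_{t\le n}x_tx_t^\top,\qquad \Gamma=\hat\Sigma-\frac1n\sum_{t\le n}\mathbb E[x_tx_t^\top\mid\mathcal F_{t-1}],$$
and let $m=\lfloor cn/\log d\rfloor\ge1$ for a small $c$. Apply the sub-exponential inequality to the at most $(9d)^{2m}$ pairs of points from $1/4$-nets of $m$-sparse unit vectors. With probability at least $1-e^{-u}/2$, all $m$-sparse $z,z'$ satisfy $|z^\top\Gamma z'|\le\|z\|_2\|z'\|_2/(4B)$.

Split an arbitrary $z$ into blocks of $m$ coordinates in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|z\|_2+\|z\|_1/\sqrt m$. Hence
$$z^\top\hat\Sigma z\ge\frac1{2B}\Big(\|z\|_2^2-\frac{\|z\|_1^2}{m}\Big).\tag{3}$$

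*Conclusion.* Let $z=\hat\theta_n-\theta$ and $S=\operatorname{supp}\theta$. On the $\ell_1$ ball, $\nabla^2\mathcal L_n\succeq\hat\Sigma/B$. Optimality of $\hat\theta_n$, together with (2) and (3), gives
$$\frac{\|z\|_2^2}{4B^2}\le\frac{\|z\|_1^2}{4B^2m}+\frac\lambda2\|z\|_1+\beta\|z\|_2+\lambda(\|\theta\|_1-\|\hat\theta_n\|_1).$$
Since $\|z\|_1\le2W$ and $1/m\le C\sqrt{\log d/n}$, the first term on the right is at most $\lambda\|z\|_1/2$ when $C_1$ is large. Thus
$$\|z\|_2^2/(4B^2)\le2\lambda\|z_S\|_1+\beta\|z\|_2.$$
Finish with $\|z_S\|_1\le\min\{\sqrt s\|z\|_2,\,2W\}$ and (1). ∎

**Proof of Theorem 1(a).** Lemma 3 with $u=u_n$ verifies the hypothesis of Lemma 2. Integrating its tail bound gives $\mathbb E\|\Delta_n\|_2^2\le Cr_n^2$. Now sum over dyadic $n<T$, using $u_n\le C\Lambda$. The simultaneous bound follows from $0\le p_t^*-p_t\le2w_n$ and Lemma 1, because the margins are deterministic. ∎

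### A.4 The certified radius

The first half of the next proof is the standard exponential-weights argument. See Gerchinovitz (2013) for sparse regret bounds of this type.

**Lemma 4.** *In a stationary market, the certified module satisfies*
$$\sum_{n=2^i,\ 4\le n<T}n\,\mathbb E\|\Delta_n\|_2^2\le Cs\log(dT).$$
*For large enough $C_3$, it also satisfies*
$$\mathbb P(\|\Delta_n\|_2>r_n)\le e^{-u_n},\qquad \mathbb Er_n^2\le C\Big(\mathbb E\|\Delta_n\|_2^2+\frac{\sqrt{du_n}+u_n}{n}\Big).$$

*Proof.* Put $a_t(\vartheta)=q_t(\theta)-q_t(\vartheta)$. The excess squared loss of $\vartheta$ in round $t$ is
$$D_t(\vartheta)=a_t^2+2a_t(y_t-q_t(\theta)).$$
By Hoeffding's lemma, $\mathbb E[e^{-D_t}\mid\mathcal F_{t-1},x_t]\le e^{-a_t^2/2}\le1-a_t^2/4$. Let $S_t=\int\exp(-\sum_{i\le t}D_i)\,d\pi_1$. Jensen's inequality, the bound $|a_t|\ge|\langle\vartheta-\theta,x_t\rangle|/B$ and Assumption 2 give
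$$\mathbb E\log\frac{S_t}{S_{t-1}}\le-\frac14\,\mathbb E\int a_t^2\,d\pi_t\le-c\,\mathbb E\|\bar\theta_t-\theta\|_2^2 .$$

The $j$th net has at most $(Cd2^j)^s$ points. Hence some point within $\ell_1$ distance $1/T$ of $\theta$ has prior mass at least $e^{-Cs\log(dT)}$. Keeping only this point shows that $\mathbb E\log S_T\ge-Cs\log(dT)$. So $\sum_{t\le T}\mathbb E\|\bar\theta_t-\theta\|_2^2\le Cs\log(dT)$. Convexity and (1) give the first claim.

For the other claims, condition on the first $n/2$ rounds. Then $\vartheta_n$ is fixed, and on $(n/2,n]$ the price is a fixed function of the context. The vectors $(y_t-q_t(\vartheta_n))x_t$ are therefore i.i.d. and sub-Gaussian. By the mean value theorem, their mean is $\bar e=-Q\Delta_n$ for a symmetric matrix $Q$ with $B^{-2}I\preceq Q\preceq CI$. Thus $\|\bar e\|_2\asymp\|\Delta_n\|_2$. Write
$$\langle e',e''\rangle-\|\bar e\|_2^2=\langle\bar e,e'-\bar e\rangle+\langle e',e''-\bar e\rangle .$$

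Fix $u\ge1$. With probability at least $1-e^{-u}$, three bounds hold together:

- The first term has magnitude at most $C\|\bar e\|_2\sqrt{u/n}$.
- The second has magnitude at most $C\|e'\|_2\sqrt{u/n}$, by conditioning on $e'$.
- $\|e'-\bar e\|_2\le C\sqrt{(d+u)/n}$, by a net argument.

On this event,
$$\big|\langle e',e''\rangle-\|\bar e\|_2^2\big|\le\tfrac12\|\bar e\|_2^2+C(\sqrt{du}+u)/n.$$
Taking $u=u_n$ proves coverage. Integrating over $u$ bounds $\mathbb Er_n^2$. ∎

Theorem 1(b) follows from Lemmas 2 and 4.

## Appendix B. Proofs of the lower bounds

Fix a reference market and a policy that is $\alpha$-valid on $\Omega_s$.

### B.1 A more informative experiment

Reveal to the seller the censored value $Z_t$. It equals $v_t$ if $v_t\in[0,\bar p]$, and otherwise records only whether $v_t<0$ or $v_t>\bar p$. It determines $y_t$ at every admissible price. So $p_t$ is a function of the seed, the pairs $(x_i,Z_i)_{i<t}$, and $x_t$. Given $\theta$, these pairs are i.i.d. with a law $P_\theta$ that does not depend on the policy.

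Let $\nu$ be Lebesgue measure on $[0,\bar p]$ plus two unit atoms. At index $\mu$, the $\nu$-density $h(z\mid\mu)$ of $Z_t$ equals $f(z-\mu)$ on the interval, and $F(-\mu)$ and $1-F(\bar p-\mu)$ at the atoms. For $|\mu|\le W$ we have $h\ge1/B$ and $|\partial_\mu h|,|\partial_\mu^2h|\le B$. Since $\mathbb Ex_tx_t^\top=I$, all $\theta,\theta'$ in the $\ell_1$ ball satisfy
$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\chi^2(P_\theta\|P_{\theta'})\le C_5\|\theta-\theta'\|_2^2.\tag{4}$$

### B.2 A tilt that the seller cannot see

Let $J_1,\dots,J_k$ be disjoint blocks of $M\ge1$ coordinates each. Consider a prior supported on $\Omega_s$ of the form
$$\theta=\theta^\circ+\varepsilon\sum_{a=1}^k\sigma_a+\tau.\tag{5}$$
Each $\sigma_a$ is uniform on the $2M$ signed coordinate vectors of $J_a$. The $\sigma_a$ are independent of one another and of $(\theta^\circ,\tau)$, which may be random. We require
$$\|\tau\|_0\le k,\qquad\|\tau\|_\infty\le\varepsilon/15,\qquad\|\theta^\circ\|_1+k\varepsilon+\|\tau\|_1\le W.$$

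**Lemma 5.** *There are constants $c_0,k_0,n_0$ with the following property. Suppose that $n\ge n_0$ and $n\varepsilon^2\le c_0\log(2M)$. Suppose also that either $k\ge k_0$, or $k=1$ and $\tau=0$. Then there is a number $w\in(0,k\varepsilon]$ with*
$$w^2\ge c\,k\varepsilon^2\min\{k,\log(n/\alpha)\}$$
*such that, under the prior,*
$$\frac1n\sum_{t=n+1}^{2n}\mathbb P\big(p_t\le g(\langle\theta^\circ,x_t\rangle-w)\big)\ge\frac13.\tag{6}$$
*If $k\ge k_0$, the prior-averaged regret in $(n,2n]$ is at least $cnw^2$.*

*Proof.* If $k=1$, put $\rho=1/2$. Otherwise define $\rho>0$ by $\rho^2k=\frac18\min\{k,\log(n/\alpha)\}$. In both cases
$$\rho\le\tfrac12,\qquad e^{4\rho^2k}\le\sqrt{n/\alpha}.$$
In the second case, choose $k_0$ and $n_0$ so that $\rho^2k\ge12800$. Put $w=\rho k\varepsilon/4$.

Let $\mathcal G_t$ be generated by $\theta^\circ$, the seed and $(x_i,Z_i)_{i<t}$. Let $\mathcal K_t$ be generated by $\mathcal G_t$, $\tau$ and all the $\sigma_a$. The context $x_t$ is independent of $\mathcal K_t$. Define
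$$m_{t,a}=\mathbb E[\sigma_a\mid\mathcal G_t,\sigma_1,\dots,\sigma_{a-1}],\qquad\delta_{t,a}=\sigma_a-m_{t,a},$$
$$\Phi_t=\prod_{a=1}^k\big(1-\rho\langle x_t,\delta_{t,a}\rangle\big).$$
Each $\delta_{t,a}$ is supported on $J_a$ and has $\ell_1$ norm at most 2. In particular $\Phi_t\ge0$.

*Step 1: two normalizations.* Integrate out $\sigma_k,\sigma_{k-1},\dots,\sigma_1$ in that order. Each factor has conditional mean one, so
$$\mathbb E[\Phi_t\mid\mathcal G_t,x_t]=1.\tag{7}$$
Alternatively, integrate out the independent blocks of $x_t$. This gives
$$\mathbb E[\Phi_t\mid\mathcal K_t]=1,\qquad\mathbb E[\Phi_t^2\mid\mathcal K_t]=\prod_a\big(1+\rho^2\|\delta_{t,a}\|_2^2\big)\le e^{4\rho^2k}.\tag{8}$$

*Step 2: overcharging remains unlikely under the average tilt.* Let $V$ be the event that some price in $(n,2n]$ exceeds its oracle price. Then $\mathbb P(V)\le\alpha$. Since $\Phi_t$ is $\mathcal K_{t+1}$-measurable, (8) shows that the variables $\Phi_t-1$ are martingale differences. Their average over the episode has second moment at most $e^{4\rho^2k}/n$. By Cauchy–Schwarz, for large $n_0$,
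$$\frac1n\sum_{t=n+1}^{2n}\mathbb E[\Phi_t\mathbf 1_V]\le\alpha+\sqrt{\frac{\alpha e^{4\rho^2k}}n}\le\alpha+\Big(\frac\alpha n\Big)^{1/4}\le\frac14+\frac1{100}.\tag{9}$$

*Step 3: the posterior means are small.* Let $\pi$ be a law on the $2M$ signed coordinate vectors of a block. Let $m$ be its mean and $b=\|m\|_\infty\le1$, and put $\ell=\log(2M)$. Apply the variational formula for relative entropy to $b\ell$ times the signed coordinate at which $b$ is attained. Since $\cosh(b\ell)-1\le b^2(\cosh\ell-1)$,
$$\mathrm{KL}(\pi\|\mathrm{unif})\ge b^2\ell-\frac{\cosh(b\ell)-1}{M}\ge b^2\Big[\ell-\Big(1-\frac1{2M}\Big)^2\Big]\ge\frac{b^2\ell}2 .$$
The last inequality is checked directly for $M\le3$, and follows from $\ell\ge2$ for $M\ge4$.

We have $\|\theta-\theta^\circ\|_2^2\le2k\varepsilon^2$. For $t\le2n$, the chain rule for mutual information and (4) give
$$\frac\ell2\sum_a\mathbb E\|m_{t,a}\|_\infty^2\le I(\sigma_1,\dots,\sigma_k;\mathcal G_t\mid\theta^\circ)\le2n\,\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^\circ})\le4C_5nk\varepsilon^2.$$
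Hence $N_t=\sum_a\|m_{t,a}\|_\infty$ has mean at most $k\sqrt{8C_5c_0}$. For small $c_0$, Markov's inequality gives $\mathbb P(N_t>k/3)\le1/100$.

*Step 4: the tilted customer has a low index.* Let $Y_t=\langle\theta-\theta^\circ,x_t\rangle$, and let $\mathbb Q_t$ have density $\Phi_t$ with respect to $\mathbb P$. By (8), $N_t$ has the same law under both measures.

Under $\mathbb Q_t$, given $\mathcal K_t$, the blocks of $x_t$ are independent and the remaining coordinates are unchanged. Block $a$ has mean $-\rho\delta_{t,a}$. Its second-moment matrix is the identity, because all third moments of uniform signs vanish. So $Y_t$ has conditional variance at most $2k\varepsilon^2$. On $\{N_t\le k/3\}$, its conditional mean is
$$-\rho\sum_a\langle\delta_{t,a},\varepsilon\sigma_a+\tau\rangle\le-\rho\varepsilon\Big(k-N_t-\frac{2k}{15}\Big)\le-2w.$$
If $k\ge k_0$, Chebyshev's inequality bounds the conditional probability of $Y_t>-w$ by $32/(\rho^2k)\le1/3$. If $k=1$ and $\tau=0$, then $Y_t\in\{\pm\varepsilon\}$ has conditional mean at most $-\rho\varepsilon(1-N_t)\le-\varepsilon/3$, which again gives the bound $1/3$. In both cases
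$$\mathbb Q_t(Y_t>-w)\le\tfrac13+\tfrac1{100}.\tag{10}$$

*Step 5: conclusion.* The event $A_t=\{p_t>g(\langle\theta^\circ,x_t\rangle-w)\}$ is determined by $\mathcal G_t$ and $x_t$. Since $g$ is increasing, $A_t\cap\{Y_t\le-w\}\subseteq V$. By (7),
$$\mathbb P(A_t)=\mathbb Q_t(A_t)\le\mathbb E[\Phi_t\mathbf 1_V]+\mathbb Q_t(Y_t>-w).$$
By (9) and (10), the average over $t$ is less than $2/3$. This proves (6).

If $k\ge k_0$, Chebyshev's inequality under $\mathbb P$ gives $\mathbb P(Y_t<-w/2)\le128/(\rho^2k)\le1/100$. On $A_t^c\cap\{Y_t\ge-w/2\}$, Lemma 1 shows that the loss is at least $cw^2$. The regret bound follows. ∎

### B.3 The cost of absent features

**Lemma 6.** *Let $k\ge1$, $d\ge C_0k^2$ and $n\ge\max\{n_0,k^2\log^2d\}$. Fix $\theta^\circ$ with $\|\theta^\circ\|_1\le W/2$ and $\|\theta^\circ\|_0\le\min\{s-k,d/2\}$. Then the regret at $\theta^\circ$ in $(n,2n]$ is at least*
$$c\,k\log(d/k^2)\min\{k,\log(n/\alpha)\}.$$

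*Proof.* If $k<k_0$, replace $k$ by 1, which changes only the constant. Choose $k$ blocks of size $M=\lfloor d/(2k)\rfloor$ outside the support of $\theta^\circ$. Use the prior (5) with $\tau=0$ and $n\varepsilon^2=c_1\log(d/k^2)$. For small $c_1$, all hypotheses of Lemma 5 hold.

Let $\bar P$ be the law of the first $2n$ pairs $(x_t,Z_t)$ under this prior. It suffices to prove that $\mathrm{TV}(\bar P,P_{\theta^\circ}^{\otimes2n})\le1/6$. Then (6) holds at $\theta^\circ$ with $1/6$ in place of $1/3$, and Lemma 1 gives regret at least $cnw^2$.

Let $\sigma=\sum_a\sigma_a$ and let $\sigma'$ be an independent copy. Their supports share $O\sim\mathrm{Bin}(k,1/M)$ coordinates. Fix $\sigma$ and $\sigma'$, and put $\mu=\langle\theta^\circ,x\rangle$ and
$$\ell_\sigma=\frac{h(Z\mid\mu+\varepsilon\langle\sigma,x\rangle)}{h(Z\mid\mu)}.$$
Under $P_{\theta^\circ}$, the coordinates of $x$ in the blocks are independent of $(\mu,Z)$. Given $\mu$, $Z$ and the shared coordinates, $\ell_\sigma$ and $\ell_{\sigma'}$ are therefore independent.

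The conditional mean of $\ell_\sigma$ is $\tilde h(Z\mid\mu+\zeta)/h(Z\mid\mu)$. Here $\zeta$ is the contribution of the shared coordinates, so $\mathbb E\zeta^2=O\varepsilon^2$. The density $\tilde h$ averages $h$ over the contribution of the other $k-O$ signs. That contribution is centered, so Taylor's theorem gives
$$|\tilde h(z\mid\mu+\zeta)-h(z\mid\mu)|\le B|\zeta|+Bk\varepsilon^2/2.$$
The conditional mean of $\ell_{\sigma'}$ has the same distribution as that of $\ell_\sigma$. By Cauchy–Schwarz,
$$\mathbb E_{\theta^\circ}[\ell_\sigma\ell_{\sigma'}]\le1+\mathbb E\int\frac{(\tilde h(z\mid\mu+\zeta)-h(z\mid\mu))^2}{h(z\mid\mu)}\,d\nu(z)\le1+C(O\varepsilon^2+k^2\varepsilon^4).$$
Raise this to the power $2n$ and average over $\sigma,\sigma'$:
$$1+\chi^2(\bar P\|P_{\theta^\circ}^{\otimes2n})\le\exp\Big(Cnk^2\varepsilon^4+\frac kMe^{Cn\varepsilon^2}\Big).$$
The first term in the exponent is at most $Cc_1^2$. For small $c_1$, the second is at most $4(k^2/d)^{1/2}\le4C_0^{-1/2}$. Taking $c_1$ small and $C_0$ large gives $\chi^2\le1/9$, and hence $\mathrm{TV}\le1/6$. ∎

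**Proof of Theorem 2(b).** Apply Lemma 6 with $k=\lceil s/2\rceil$ to each dyadic $n\in[T^{3/4},T/2]$. The assumption on $T$ ensures $n\ge\max\{n_0,k^2\log^2d\}$. There are at least $c\log T$ such episodes, they are disjoint, and $\log(n/\alpha)\ge3L/4$ in each. ∎

### B.4 A multiscale prior

Let $n_i=256^{i-1}\lceil T^{3/4}\rceil$, and let $K$ be the largest index with $2n_K\le T$. Then $K\asymp\log T$. By enlarging the constant in the assumption on $T$, we may assume $K\ge1024$.

For $k\le s$ and $\gamma>0$, let $b_1,\dots,b_K$ be independent uniform sign vectors on the first $k$ coordinates. Put
$$\varepsilon_i=\sqrt{\gamma/n_i},\qquad\theta=\sum_{i=1}^K\varepsilon_ib_i,\qquad\theta^{(i)}=\sum_{j<i}\varepsilon_jb_j.\tag{11}$$
This is a vector version of the prior of Duchi and Haque (2024). We have $\sum_{j>i}\varepsilon_j\le\varepsilon_i/15$. Both uses below have $k^2\gamma\le C(s^2+s\Lambda)$, so the assumption on $T$ gives $k\sum_i\varepsilon_i\le W$.

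**Lemma 7.** *Under the conditions of Theorem 2, if $s\ge k_0$, then*
$$\sup_{\theta\in\Omega_s}\mathrm{Reg}_\theta(T)\ge cs\min\{s,L\}\log T.$$

*Proof.* Take $k=s$ and $\gamma=c_0\log2$. For each $i$, the prior (11) has the form (5) with $M=1$, $\varepsilon=\varepsilon_i$, $\theta^\circ=\theta^{(i)}$ and $\tau=\sum_{j>i}\varepsilon_jb_j$. By Lemma 5, the prior-averaged regret in $(n_i,2n_i]$ is at least $cs\min\{s,L\}$. The prior is the same for all $K$ episodes, so these bounds add. ∎

**Lemma 8.** *Under the conditions of Theorem 2,*
$$\sup_{\theta\in\Omega_s}\mathrm{Reg}_\theta(T)\ge c\min\{s,\Lambda\}\,\Lambda\log T.$$

*Proof.* Put $\Lambda'=\log(K/\alpha)\asymp\Lambda$. Use (11) with
$$k=\min\{s,\lfloor\Lambda'/4\rfloor\},\qquad\gamma=\Lambda'/(32C_5k).$$
Let $t_i$ be a round of $(n_i,2n_i]$ with the smallest prior-averaged expected loss. Let $\xi_i$ be the restriction of $x_{t_i}$ to the first $k$ coordinates. Define
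$$A_i=\big\{p_{t_i}>g(\langle\theta^{(i)},x_{t_i}\rangle-k\varepsilon_i/2)\big\},$$
$$E_i=A_i\cap\{b_i=-\xi_i\},\qquad G_i=A_i\setminus\bigcup_{j<i}E_j.$$
If $b_i=-\xi_i$, then $\langle\theta-\theta^{(i)},x_{t_i}\rangle\le-\frac{14}{15}k\varepsilon_i$. So $E_i$ implies overcharging, and
$$\sum_i\mathbb P(G_i,\ b_i=-\xi_i)=\mathbb P\Big(\bigcup_iE_i\Big)\le\alpha.\tag{12}$$

The event $G_i$ is a function of the seed, $x_{t_i}$, the vectors $b_j$ with $j<i$, and the first $t_i-1$ observations. Condition on the seed, $x_{t_i}$ and all the $b_j$. Let $\theta'$ be $\theta$ with $b_i$ replaced by $-\xi_i$, so that $\|\theta-\theta'\|_2^2\le4k\varepsilon_i^2$. By (4), the laws of the first $t_i-1$ observations under $\theta$ and $\theta'$ satisfy
$$1+\chi^2\le\exp(8C_5k\gamma)=e^{\Lambda'/4}.$$
By Cauchy–Schwarz, the squared conditional probability of $G_i$ under $\theta$ is at most $e^{\Lambda'/4}$ times its conditional probability under $\theta'$.

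The event $\{b_i=-\xi_i\}$ has probability $2^{-k}$ and is independent of the seed, $x_{t_i}$ and $(b_j)_{j\ne i}$ jointly. Averaging and applying Jensen's inequality therefore gives
$$\mathbb P(G_i)^2\le e^{\Lambda'/4}\,\mathbb P(G_i\mid b_i=-\xi_i)\le e^{\Lambda'/2}\,\mathbb P(G_i,\ b_i=-\xi_i).$$
With (12), this yields $\sum_i\mathbb P(G_i)^2\le\sqrt{\alpha K}$. Hence $K^{-1}\sum_i\mathbb P(G_i)\le(\alpha/K)^{1/4}\le1/8$.

Now $\mathbb P(A_i)\le\mathbb P(G_i)+\alpha$. By symmetry of the context, $\langle\theta-\theta^{(i)},x_{t_i}\rangle\ge0$ with probability at least $1/2$. The probability that this inequality holds and $A_i$ fails, averaged over $i$, is thus at least $\frac12-\frac14-\frac18=\frac18$. On that event, Lemma 1 gives a loss of at least $ck^2\varepsilon_i^2$ in round $t_i$.

By the choice of $t_i$, the prior-averaged regret in episode $i$ is at least $n_i$ times that in round $t_i$. The total is at least $cKk^2\gamma\ge c'Kk\Lambda'$. ∎

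**Proof of Theorem 2(a).** If $s<k_0$, Lemma 8 implies the bound of Lemma 7, so that bound holds for all $s$. It gives the term with $s\log(e+d/s^2)$ when $d<C_0s^2$. When $d\ge C_0s^2$, this term follows from Theorem 2(b) at $\theta^\circ=0$. The term $\min\{s,L\}\Lambda\log T$ follows from the bound of Lemma 7 if $\Lambda\le s$, and from Lemma 8 otherwise. The larger of the two terms is at least half their sum. ∎

### B.5 Proof of Theorem 3

Let $n=\lfloor T/2\rfloor$.

(a) Regret never exceeds $\bar pT$. If $T\ge L^2\log d$, then $\sqrt{T\log d}\ge L\log d\ge\Lambda\log T$, and Theorem 1(a) gives regret at most $CL\sqrt{T\log d}$. This proves the upper bound.

For the lower bound, put $k=\lfloor\sqrt{n/\log d}\rfloor$ and $M=\lfloor d/k\rfloor$. Then $k_0\le k\le s$ and $\log(2M)\ge\frac12\log d$. Apply Lemma 5 with $\theta^\circ=\tau=0$ and $n\varepsilon^2=c\log d$, where $c$ is small enough that $c\le c_0/2$ and $k\varepsilon\le W$. The prior-averaged regret is at least
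$$c\,k\log d\,\min\{k,\log(n/\alpha)\}\asymp\min\{T,\ L\sqrt{T\log d}\}.$$

(b) Put $k=\lfloor\sqrt n/\log d\rfloor$. Then $1\le k\le d/2$ and $d/k^2\ge\sqrt d\ge C_0$. Lemma 6 with $s=d$ gives regret at least $ck\log d\ge c'\sqrt T$. ∎
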